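# On the Dominance of Data Sparsity over the Squared Norm Penalty in Kernel Quantile Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

A kernel regression function can be regularized through its squared Hilbert space norm or through the $L_1$ norm of its kernel coefficients. Zhang, Liu and Wu (2016) observed in simulations that the second choice, called data sparsity, is comparable to the first in general and better when the target has a short kernel expansion. We prove both statements by comparing actual risks, problem by problem. For every kernel, every design and every quantile function, a weighted data sparsity estimator with no tuning parameter has in-sample risk at most $C\sqrt{\log n}\,(R^*+1/n)$. Here $R^*$ is the best risk of the squared norm method over the usual range of its tuning parameter. The factor $\sqrt{\log n}$ is sharp. For Matérn kernels and regular designs, the original unweighted constraint, suitably tuned, loses only a constant factor. It also estimates $m$-term expansions at the rate $m\log(en/m)/n$ in every dimension, with separation required only between centers of opposite sign. On any fixed nonzero finite expansion with interior centers, the squared norm method is slower by a power of $n$, whatever its tuning parameter.

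**Keywords:** kernel learning, oracle inequality, quantile regression, risk comparison, sparsity

## 1. Introduction

Kernel methods estimate a regression function by a linear combination of kernel functions centered at the training points. The usual regularizer is the squared norm of a Reproducing Kernel Hilbert Space (RKHS). It keeps every training point in the fit, much as a smoothing spline keeps a knot at every observation. For quantile regression (Koenker and Bassett, 1978), this method was developed by Takeuchi et al. (2006) and Li et al. (2007).

Guided by knot selection for splines, Zhang et al. (2016) bounded the $L_1$ norm of the coefficients by a number $s$ instead. They called this the data sparsity constraint. Their experiments suggest a one-sided comparison: data sparsity predicts better when the target is close to a short kernel expansion, and about equally well otherwise. Their theory bounds the estimation error of both methods by $O_P(sn^{-1/2}\log n)$, and shows that one finite sample bound is smaller than another.

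This leaves the comparison open, because upper bounds cannot rank two estimators. The same applies to the learning rates known for coefficient regularization under smoothness and capacity conditions (Shi et al., 2011, 2019). Minimax theory does rank nonlinear methods above linear ones (Mammen and van de Geer, 1997; Donoho and Johnstone, 1998), but it concerns the worst case over a class of targets.

In this paper, we compare the two methods on each individual problem. We first show that a weighted version of data sparsity loses at most a factor $\sqrt{\log n}$, with no condition on the kernel, the design or the target. We then show that this factor is attained. Finally, for Matérn kernels, we remove the weights and the logarithm, and we prove that the gain on sparse targets is a power of $n$.

In the literature on ridge regression, comparisons on each problem are known for principal component regression (Dhillon et al., 2013) and for column sampling (Bach, 2013; El Alaoui and Mahoney, 2015). These results concern the squared error loss and estimators that are linear in the responses. In our setting, both estimators are nonlinear and neither has a risk formula. A main step is therefore a lower bound on the risk of kernel quantile regression that holds for every problem. Lecué and Shang (2026) obtained problem-dependent estimation rates for the lasso in linear models, with examples in which it outperforms ridge regression. We are not aware of an earlier comparison of the two penalties that covers all kernels and targets.

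For sparse targets, the closest result is due to Guntuboyina et al. (2020). They proved the rate $m\log(en/m)/n$ for univariate trend filtering with equally spaced inputs and Gaussian noise; see also Ortelli and van de Geer (2021a). The multivariate lattice bounds of Ortelli and van de Geer (2021b) involve a higher power of $m$. Butucea et al. (2022) obtained nearly parametric rates for smooth dictionaries with well separated univariate parameters. Our result treats scattered data in any dimension and nonsmooth kernels of any real order. The centers may be much closer together than the kernel width.

Section 2 defines the estimators, and Section 3 states the results. Section 4 treats computation and the choice of $s$. Section 5 discusses the limits of the theory. The proofs are in the appendices.

## 2. Methodology

Let $x_1,\dots,x_n$ be fixed, with $n\ge3$. For random predictors, we condition on their values. We observe $y_i=f_{\rm true}(x_i)+\varepsilon_i$, where the errors are independent and have $\tau$-quantile zero. Let $\rho_\tau(t)=t(\tau-1\{t<0\})$. The excess prediction error of a function and the risk of an estimator are
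$$e(f)=\frac1n\sum_{i=1}^n e_i\{f(x_i)-f_{\rm true}(x_i)\},\qquad R(\hat f)=E\,e(\hat f),$$
where $e_i(t)=E\{\rho_\tau(\varepsilon_i-t)-\rho_\tau(\varepsilon_i)\}$.

Let $K(\cdot,\cdot)$ be a positive semidefinite kernel with RKHS $\mathcal H$. We also write $K$ for its gram matrix, and put $f_\alpha=\sum_i\alpha_iK(x_i,\cdot)$. The squared norm estimator $\tilde f_\lambda$ solves
$$\min_{f\in\mathcal H}\ \frac1n\sum_{i=1}^n\rho_\tau\{y_i-f(x_i)\}+\frac\lambda2\|f\|_{\mathcal H}^2.\tag{1}$$
The data sparsity estimator $\hat f_s$ solves
$$\min_\alpha\ \frac1n\sum_{i=1}^n\rho_\tau\{y_i-f_\alpha(x_i)\},\quad\text{subject to }\|\alpha\|_1\le s.\tag{2}$$
We do not use a separate intercept. In the results for general kernels, a penalized intercept can be included by adding a constant to the kernel.

For a general kernel and design, some training points have much more leverage than others. To account for this, define
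$$S_\lambda=K(K+n\lambda I)^{-1},\qquad w_i(\lambda)=\{(S_\lambda^2)_{ii}\}^{1/2},\qquad N(\lambda)=\operatorname{tr}S_\lambda^2=\sum_iw_i(\lambda)^2,$$
with $S_0$ defined by continuity. By diagonalizing $K$, one sees that $w_i(\lambda)$ is nonincreasing and $\lambda w_i(\lambda)$ is nondecreasing.

Let $\lambda_0$ be the smallest $\lambda\ge0$ with $\max_iw_i(\lambda)\le1/\log n$. Since $w_i(\lambda)^2\le K_{ii}/(n\lambda)$, we have $\lambda_0\le(\log n)^2/n$ for every kernel bounded by one. Define $\lambda_1<\lambda_2<\cdots$ by $N(\lambda_j)=2^{-j}N(\lambda_0)$, and stop at the first $J\ge0$ with $N(\lambda_J)\le1$. Then $J\le\log_2n+1$. The weighted data sparsity estimator $\hat f$ solves
$$\min_{\alpha,\ 0\le j\le J}\ \frac1n\sum_{i=1}^n\rho_\tau\{y_i-f_\alpha(x_i)\}+3\sqrt{\log n}\,\Big\{\lambda_j\sum_{i=1}^nw_i(\lambda_j)|\alpha_i|+\frac{N(\lambda_j)}n\Big\}.\tag{3}$$
In (2) and (3), any measurable choice of minimizer is allowed.

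The link between the two penalties is the identity $K=S_\lambda K+n\lambda S_\lambda$. For a noise vector $\xi$, it gives
$$\langle\xi,K\alpha\rangle=\langle S_\lambda\xi,K\alpha\rangle+n\lambda\langle S_\lambda\xi,\alpha\rangle.\tag{4}$$
The first term has the complexity of a model of dimension $N(\lambda)$. The second is controlled by the weighted $L_1$ norm. This is a smoothed version of the projection argument of Dalalyan et al. (2017).

## 3. Statistical Theory

Section 3.1 compares the methods for general kernels, and Section 3.2 shows that the comparison is sharp. Sections 3.3 and 3.4 treat Matérn kernels. Throughout, we make the following assumption on the distribution functions $F_i$ of the errors.

**Assumption A:** For some $a\ge1$ and all $i$ and $t$, we have $E|\varepsilon_i|\le a$ and
$$a^{-1}\min(|t|,1)\le|F_i(t)-\tau|\le a|t|.$$

This allows heteroscedastic errors and infinite variances. In Sections 3.1 and 3.2, the positive constants $C$ and $c$ depend only on $a$ and $\tau$.

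### 3.1 Risk Comparison for General Kernels

**Theorem 1** *For every kernel, every design and every $f_{\rm true}$, the solution to (3) satisfies*
$$R(\hat f)\le C\sqrt{\log n}\,\Big\{\inf_{\lambda>\lambda_0}R(\tilde f_\lambda)+\frac1n\Big\}.$$

The squared norm method may be tuned here with knowledge of $f_{\rm true}$ and of the error distributions. The estimator $\hat f$ uses neither. Theorem 1 combines an upper bound for (3) with a lower bound for (1).

**Theorem 2** *For every $\alpha\in\mathbb R^n$ and $\lambda\ge\lambda_0$,*
$$R(\hat f)\le3e(f_\alpha)+C\sqrt{\log n}\,\Big\{\lambda\sum_iw_i(\lambda)|\alpha_i|+\frac{N(\lambda)+1}n\Big\}.$$

**Theorem 3** *Let $\lambda>0$.*

*(i) There is a deterministic $\bar\alpha$ with $e(f_{\bar\alpha})\le R(\tilde f_\lambda)$ and $n\lambda^2\|\bar\alpha\|_2^2\le CR(\tilde f_\lambda)$.*

*(ii) For every $\lambda'\ge\max(\lambda,\lambda_0)$, one has $N(\lambda')\le C\{nR(\tilde f_\lambda)+1\}$.*

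**Remark 4** *The two parts of Theorem 3 play the roles of bias and variance. Part (i) says that whenever (1) predicts well, the target has a good approximation with small coefficients. This is why Theorem 1 needs no smoothness assumption.*

### 3.2 An Example Attaining the Logarithmic Factor

**Theorem 5** *Let the design consist of the $n=2^p$ points of $\{-1,1\}^p$. Let $K(x,x')=1+n^{-1/2}x^Tx'$ and $f_{\rm true}=1$. For large $p$,*
$$\inf_{\lambda>\lambda_0}R(\tilde f_\lambda)\le C\sqrt{\log n}/n.$$
*On the other hand, every estimator that solves (2) for some possibly data-dependent $s$ has risk at least $c\log n/n$. This includes the solution to (3).*

Hence no rule for choosing $s$ can remove the factor $\sqrt{\log n}$ for all kernels.

### 3.3 Finite Sample Bounds for Matérn Kernels

Let $D=[0,1]^p$ and $K(x,z)=G(x-z)$. We assume that the Fourier transform of $G$ is a positive multiple of $(\sigma^{-2}+|\omega|^2)^{-\beta/2}$, with $\beta>p$. The case $\beta=p+1$ is the Laplacian kernel $\exp(-|x-z|/\sigma)$.

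**Assumption B:** The $x_i$ are distinct interior points of $D$. For some $b\ge1$, every dyadic cube $Q\subset D$ with volume $|Q|\ge b\log n/n$ contains between $n|Q|/b$ and $bn|Q|$ of them.

For an i.i.d. sample from a density bounded away from zero and infinity, Chernoff's inequality shows that this holds for a suitable $b$ with probability at least $1-1/n$. In Sections 3.3 and 3.4, Assumption B is in force and $n$ is sufficiently large. Constants may also depend on $b$, $p$, $G$ and the margin $d_0$ below. Let $r_0$ be the power of $1/2$ with $\log^2n\le nr_0^p<2^p\log^2n$.

**Theorem 6** *Let $\|\alpha^0\|_1\le s$. Let $\mathcal I$ be a set of $m\ge0$ indices with $\alpha_i^0\ne0$, whose points $x_i$ are at distance at least $d_0>0$ from $\partial D$. Let $\ell\in[r_0,1]$ satisfy*
$$|x_i-x_j|\ge\ell\quad\text{whenever }i,j\in\mathcal I\text{ and }\alpha_i^0\alpha_j^0<0.$$
*Put $v=s-\sum_{i\in\mathcal I}|\alpha_i^0|$. Then*
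$$R(\hat f_s)\le3e(f_{\alpha^0})+C\Big\{\frac{m\log(en/m)+\ell^{-p}}n+\frac{v\,\ell^{\beta-p/2}}{\sqrt n}+s\,r_0^\beta\Big\},\tag{5}$$
*where $m\log(en/m)=0$ if $m=0$.*

Suppose that $f_{\rm true}=f_{\alpha^0}$ has $m$ interior centers, with opposite signs at least $cm^{-1/p}$ apart, and that $s=\|\alpha^0\|_1$. Then (5) gives the rate $m\log(en/m)/n$, apart from its last term. That term is negligible if $s\le Cm^{\beta/p}$ and $m\le n^{1-\epsilon}$ for a fixed $\epsilon>0$. Centers of equal sign may cluster arbitrarily.

With $m=0$ and $s$ fixed, (5) gives the estimation rate $n^{-2\beta/(2\beta+p)}$. This is a localized rate of the kind asked for by Zhang et al. (2016, Section 6).

### 3.4 Risk Comparison for Matérn Kernels

The first corollary shows that the original constraint loses only a constant factor. The comparison is now with all $\lambda>0$.

**Corollary 7** *Let $f_{\rm true}$ be any function for which $R^*=\inf_{\lambda>0}R(\tilde f_\lambda)\le(\log n)^{-5}$. Then $\inf_sR(\hat f_s)\le C(R^*+1/n)$.*

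The second shows that the reverse comparison fails by a power of $n$.

**Corollary 8** *Fix $f_{\rm true}=\sum_{j=1}^m\gamma_jK(z_j,\cdot)$, with $m\ge1$, nonzero $\gamma_j$ and distinct interior points $z_j$ of $D$. The following hold with constants that may depend on $f_{\rm true}$.*

*(a) $\inf_{\lambda>0}R(\tilde f_\lambda)\ge cn^{-1+p/(2\beta)}$.*

*(b) If the $z_j$ are design points, or if $p\le3$, then $R(\hat f_s)\le C\log n/n$ for $s=\sum_j|\gamma_j|$.*

*(c) In every dimension, the solution to (3) satisfies $R(\hat f)\le C\sqrt{\log n}\;n^{-1+p/(2\beta+p)}$.*

For the Laplacian kernel with $p=2$, these three rates are $n^{-2/3}$, $n^{-1}\log n$ and $n^{-3/4}\sqrt{\log n}$.

**Remark 9** *The gap persists at new predictor values. If $e(f)$ is replaced by $\int_D\min(|f-f_{\rm true}|^2,|f-f_{\rm true}|)$, then (b) remains true, and so does (a) with the infimum over $\lambda\ge1/n$. See Appendix G.*

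## 4. Optimization and Tuning Procedure

For each $j$, problem (3) is a linear program. Thus $\hat f$ requires one eigendecomposition of $K$ and at most $\log_2n+2$ linear programs. The choice of $j$ is penalized model selection in the sense of Barron et al. (1999). As in Belloni and Chernozhukov (2011), no noise level has to be estimated, because the check loss has bounded slope.

The same idea selects a point on the solution path of (2). Put $\bar w(\lambda)=\max_iw_i(\lambda)$, and let $\hat s$ minimize
$$\frac1n\sum_i\rho_\tau\{y_i-\hat f_s(x_i)\}+3\sqrt{\log n}\,\min_j\{\lambda_j\bar w(\lambda_j)s+N(\lambda_j)/n\}.$$

**Proposition 10** *For every nonzero gram matrix and every $f_{\rm true}$,*
$$R(\hat f_{\hat s})\le C\sqrt{\log n}\,\inf_{\lambda>\lambda_0}\Big\{\frac{n\bar w(\lambda)^2}{N(\lambda)}\Big\}^{1/2}\Big\{R(\tilde f_\lambda)+\frac1n\Big\}.$$

The extra factor is the ratio of the largest weight to the root mean square weight. For Matérn kernels it is bounded on the range of $\lambda$ in Lemma 15.

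## 5. Discussion

The results confirm the comparison suggested by the experiments of Zhang et al. (2016). Data sparsity, weighted by leverage, costs at most a factor $\sqrt{\log n}$, and it can gain a power of $n$.

The theory has several limits. Theorem 1 concerns prediction at the design points, and it does not cover $\lambda\le\lambda_0$. The constants from the proofs are large, and we have not studied (3) numerically. Corollaries 7 and 8(b) use a value of $s$ that depends on the target, and we have not shown that a data-driven choice attains the rate in (b). Finally, for centers outside the design, the proof of (b) gives $n^{-1}$ up to logarithms when $p=4$, but not when $p\ge5$. Whether this threshold is real is left open.

## Appendix A. Proof of Theorem 1

Theorems 2 and 3 are proved in the next two appendices. Fix $\lambda>\lambda_0$ and take $\bar\alpha$ from Theorem 3. By the Cauchy–Schwarz inequality and both parts of that theorem,
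$$\lambda\sum_iw_i(\lambda)|\bar\alpha_i|\le\{N(\lambda)/n\}^{1/2}\{n\lambda^2\|\bar\alpha\|_2^2\}^{1/2}\le C\{R(\tilde f_\lambda)+1/n\}.$$
The same bound holds for $e(f_{\bar\alpha})$ and $N(\lambda)/n$. Now apply Theorem 2 with $\alpha=\bar\alpha$. ■

## Appendix B. Proof of Theorem 2

We first collect some elementary facts. Write $\|\cdot\|$ for the Euclidean norm of a vector. Let $H(t)=\min(t^2,|t|)$, and $H(u)=\sum_iH(u_i)$ for a vector $u$. The function $e_i(t)=\int_0^t\{F_i(z)-\tau\}dz$ is convex, and
$$H(t)/(2a)\le e_i(t)\le aH(t),\qquad H(t+t')\le4H(t)+4H(t').\tag{6}$$
By treating $|u_i|\le1$ and $|u_i|>1$ separately, we obtain
$$\sum_i|q_iu_i|\le\delta H(u)+\|q\|^2/\delta\quad\text{whenever }\|q\|_\infty\le\delta.\tag{7}$$
Suppose that $\xi$ has independent centered coordinates in $[-1,1]$, that $0\preceq S\preceq I$, and that $g$ is an independent standard Gaussian vector. Hoeffding's lemma gives
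$$Ee^{\|S\xi\|^2/4}=Ee^{\langle g,S\xi\rangle/\sqrt2}\le Ee^{\|Sg\|^2/4}=\det(I-S^2/2)^{-1/2}\le e^{\operatorname{tr}S^2/2}.\tag{8}$$

From now on, $\xi$ is a vector of independent Rademacher variables. We use the contraction inequality with an offset (Meir and Zhang, 2003). It states that if the $\phi_i$ are 1-Lipschitz, $h(\alpha)$ is bounded and $B(\alpha)$ is bounded above, then
$$E\sup_\alpha\Big[\sum_i\xi_i\phi_i\{h_i(\alpha)\}+B(\alpha)\Big]\le E\sup_\alpha\big[\langle\xi,h(\alpha)\rangle+B(\alpha)\big].$$

The next lemma reduces the risk to a linear process.

**Lemma 11** *Let $\hat\alpha$ minimize $\sum_i\rho_\tau\{y_i-f_\alpha(x_i)\}+\Omega(\alpha)$ over a closed set $\mathcal A$, where $\Omega\ge0$ is continuous. Fix $\alpha^0\in\mathcal A$, and put $h=K(\alpha-\alpha^0)$ and $\delta=1/(16a)$. If $\mathcal G$ is an event determined by $\xi$ with $P(\mathcal G^c)\le1/n$, then*
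$$nR(f_{\hat\alpha})\le3ne(f_{\alpha^0})+2E\Big[1_{\mathcal G}\sup_{\alpha\in\mathcal A}\{\langle\xi,h\rangle-\delta H(h)+\Omega(\alpha^0)-\Omega(\alpha)\}\Big]+C\Big\{1+\frac{\Omega(\alpha^0)}n\Big\}.$$
*Moreover, $nR(f_{\hat\alpha})\le3ne(f_{\alpha^0})+2\Omega(\alpha^0)+8an$.*

**Proof of Lemma 11:** Put
$$L_i(t)=\rho_\tau\{y_i-f_{\alpha^0}(x_i)-t\}-\rho_\tau\{y_i-f_{\alpha^0}(x_i)\},\qquad Z(h)=\sum_i\{EL_i(h_i)-L_i(h_i)\}.$$
Optimality gives $ne(f_{\hat\alpha})\le ne(f_{\alpha^0})+Z(\hat h)+\Omega(\alpha^0)-\Omega(\hat\alpha)$. By (6), $\delta H(\hat h)\le n\{e(f_{\hat\alpha})+e(f_{\alpha^0})\}/2$. Hence, with $B(\alpha)=-\delta H(h)+\Omega(\alpha^0)-\Omega(\alpha)$,
$$ne(f_{\hat\alpha})\le3ne(f_{\alpha^0})+2\sup_\alpha\{Z(h)+B(\alpha)\}.$$

Define $L_i'$ from independent copies $\varepsilon_i'$, and put $\phi_i=L_i'-L_i$. By symmetrization, the expected supremum is at most $E\sup_\alpha\{\sum_i\xi_i\phi_i(h_i)+B(\alpha)\}$. Each $\phi_i$ is 1-Lipschitz and bounded by $2|\varepsilon_i-\varepsilon_i'|$. This proves the second claim.

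The expression inside the last supremum vanishes at $\alpha^0$. We may therefore restrict $\alpha$ to the set where $\delta H(h)\le U:=2\|\varepsilon-\varepsilon'\|_1+\Omega(\alpha^0)$. This set does not depend on $\xi$, and on it $\|h\|_1\le n+U/\delta$. Apply the contraction inequality conditionally on $(\varepsilon,\varepsilon')$. The event $\mathcal G^c$ then contributes at most $\{n+EU/\delta+\Omega(\alpha^0)\}/n$. □

**Proof of Theorem 2:** Write $S_j=S_{\lambda_j}$ and $N_j=N(\lambda_j)$. We apply Lemma 11 with $\mathcal A=\mathbb R^n$ and
$$\Omega(\alpha)=3\sqrt{\log n}\,\min_j\Big\{n\lambda_j\sum_iw_i(\lambda_j)|\alpha_i|+N_j\Big\}.$$
It is enough to show that $nR(\hat f)\le3ne(f_{\alpha^0})+C\Omega(\alpha^0)+C$ for every $\alpha^0$. Indeed, the largest grid point $\lambda_j\le\lambda$ satisfies $\lambda_jw_i(\lambda_j)\le\lambda w_i(\lambda)$ and $N_j\le2N(\lambda)+1$. By the second claim of Lemma 11, we may assume $\sqrt{\log n}\ge3/\delta$.

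Let $\mathcal G$ be the event that $|(S_j\xi)_i|\le3\sqrt{\log n}\,w_i(\lambda_j)$ for all $i$ and $j$. Hoeffding's inequality gives $P(\mathcal G^c)\le2n(J+1)n^{-9/2}\le1/n$. On $\mathcal G$, we have $\|S_j\xi\|_\infty\le3/\sqrt{\log n}\le\delta$.

Given $\alpha$, let $j$ be the smaller of two indices attaining $\Omega(\alpha)$ and $\Omega(\alpha^0)$. Since $\lambda w_i(\lambda)$ is nondecreasing, on $\mathcal G$ we have
$$n\lambda_j\langle S_j\xi,\alpha-\alpha^0\rangle\le\Omega(\alpha)+\Omega(\alpha^0)-3\sqrt{\log n}\,N_j.$$
By (7), $\langle S_j\xi,h\rangle\le\delta H(h)+\|S_j\xi\|^2/\delta$. Therefore, by (4), the supremum in Lemma 11 is at most
$$2\Omega(\alpha^0)+\delta^{-1}\max_j(\|S_j\xi\|^2-9N_j)_+.$$
By (8) and the inequality $x_+\le4e^{x/4}$, the maximum has expectation at most $4\sum_je^{-N_j}\le8$. ■

## Appendix C. Proof of Theorem 3

The proof has three steps. We first show that few subgradients differ from their values at $f_{\rm true}$. We then average the optimality equation to obtain (i), and correlate it with the noise to obtain (ii).

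Write $\tilde R=R(\tilde f_\lambda)$, $f^*=(f_{\rm true}(x_i))_i$ and $u=(\tilde f_\lambda(x_i))_i-f^*$. The optimality condition of (1) gives $\tilde f_\lambda=f_{\psi/(n\lambda)}$ for a measurable choice of $\psi_i\in\partial\rho_\tau(\varepsilon_i-u_i)$. In particular, $u$ is bounded. Put $\psi_i^0=\tau-1\{\varepsilon_i<0\}$ and $\zeta=\psi^0-\psi$. Then $E\psi^0=0$, and almost surely
$$|\zeta_i|\le1\{0<\varepsilon_i\le u_i\}+1\{u_i\le\varepsilon_i<0\}.$$
Represent $\varepsilon_i=F_i^{-1}(V_i)$ with independent uniform $V_i$. Let $E_i$ and $P_i$ refer to $V_i$ alone, with the other variables fixed.

*Step 1.* We claim that
$$\sum_iE(E_i|\zeta_i|)^2\le Cn\tilde R.\tag{9}$$
Fix the other errors and write $u_i=U(\varepsilon_i)$. The function $U$ is nondecreasing. To see this, suppose that $t<t'$ give different solutions. Since the minimizer of (1) is unique, adding the two strict optimality inequalities gives $\varphi\{U(t')\}<\varphi\{U(t)\}$, where $\varphi(z)=\rho_\tau(t'-z)-\rho_\tau(t-z)$. As $\varphi$ is nonincreasing, $U(t')>U(t)$.

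Let $\pi=P_i(0<\varepsilon_i\le u_i)$, and suppose $\pi>0$. By Assumption A, the set $T=\{t\ge\pi/(2a):t\le U(t)\}$ has probability at least $\pi/2$. Put $t_1=(1-\tau)/(2a)$, so that $P(\varepsilon_i>t_1)\ge(1-\tau)/2$.

If $T$ contains a point not exceeding $t_1$, then $U\ge\pi/(2a)$ on $(t_1,\infty)$. Otherwise $U>t_1$ on $T$. In both cases $E_iH(u_i)\ge c\pi^2$. The negative side is treated in the same way, and (9) follows from (6).

*Step 2.* Take $\bar\alpha=E\psi/(n\lambda)=-E\zeta/(n\lambda)$. Then $f_{\bar\alpha}=E\tilde f_\lambda$, so $e(f_{\bar\alpha})\le\tilde R$ by Jensen's inequality. By (9), $\|E\zeta\|^2\le Cn\tilde R$. This proves (i).

*Step 3.* Put $S=S_{\lambda'}$ and $N=N(\lambda')$. Let $\xi_i=\operatorname{sign}(V_i-1/2)$, so that $E\xi_i\psi_i^0=\tau_*:=\min(\tau,1-\tau)$. Since $S=(I-S)K/(n\lambda')$ and $K\psi=n\lambda(f^*+u)$,
$$\langle S^2\xi,\psi\rangle=(\lambda/\lambda')\langle q,f^*+u\rangle,\qquad q=(I-S)S\xi.$$

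The rows of $(I-S)S$ have norm at most $1/\log n$. Hence $\mathcal G=\{\|q\|_\infty\le1\}$ satisfies $nP(\mathcal G^c)\le2n^2e^{-(\log n)^2/2}\le C$. By symmetry $E(1_{\mathcal G}q)=0$, which removes the term in $f^*$. Use (7) on $\mathcal G$, and $|\langle S^2\xi,\psi\rangle|\le n$ on $\mathcal G^c$. For any $M\ge1$, this gives
$$E\langle S^2\xi,\psi\rangle\le2aMn\tilde R+N/M+C.$$

On the other hand, $E\langle S^2\xi,\psi^0\rangle=\tau_*N$. Moreover,
$$|(S^2\xi)_i|\le Y_i:=(S^2)_{ii}+\Big|\sum_{j\ne i}(S^2)_{ij}\xi_j\Big|.$$
Here $Y_i$ does not depend on $V_i$, and $\sum_iEY_i^2\le2\operatorname{tr}S^4\le2N$. Thus (9) gives $E\langle S^2\xi,\zeta\rangle\le C(Nn\tilde R)^{1/2}$. Taking $M=2/\tau_*$, we obtain
$$\tau_*N/2\le Cn\tilde R+C(Nn\tilde R)^{1/2}+C,$$
which proves (ii). ■

## Appendix D. Proof of Theorem 5

Sign changes of the coordinates preserve the kernel and act transitively on the design. Thus all weights are equal, and the solution to (3) solves (2) with $s=\|\hat\alpha\|_1$. Also $w_i^2\le(p+1)/n$, so $\lambda_0=0$ for large $p$.

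Write $f(x)=1+(v_0+v^Tx)/\sqrt n$ and $u_i=f(x_i)-1$, so that $\|u\|^2=v_0^2+\|v\|^2$. With $\psi^0$ as in Appendix C, let $(g_0,g)=n^{-1/2}\sum_i\psi_i^0(1,x_i)$. We claim that with probability at least $1-2n^{-2}$, we have $g_0^2+\|g\|^2\le p^{3/2}$ and
$$\frac{\|u\|^2}{2a}-1\le\sum_i\{\rho_\tau(\varepsilon_i-u_i)-\rho_\tau(\varepsilon_i)\}+g_0v_0+g^Tv\le a\|u\|^2+1\quad\text{for all }\|u\|\le p.\tag{10}$$

The first bound follows from (8). The middle expression in (10) is $\sum_iB_i(u_i)$, where $B_i(t)=\rho_\tau(\varepsilon_i-t)-\rho_\tau(\varepsilon_i)+\psi_i^0t$. Each $B_i$ is 1-Lipschitz, has mean $e_i$, and satisfies $0\le B_i(t)\le|t|1\{|\varepsilon_i|\le|t|\}$. For $\|u\|\le p$ we have $\|u\|_\infty\le n^{-1/3}$, so the sum has variance at most $2ap^2n^{-1/3}$. By Bernstein's inequality, it deviates from its mean by more than $1/2$ with probability at most $2\exp(-cn^{1/3}/p^2)$. A $(4\sqrt n)^{-1}$-net of this $(p+1)$-dimensional ball has at most $e^{Cp^2}$ points. A union bound and (6) prove the claim.

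*The squared norm method.* Take $\kappa=p^{1/4}$ and $\lambda=\kappa/\sqrt n$. Up to an additive constant,
$$n\lambda\|f\|_{\mathcal H}^2/2=\kappa v_0+\lambda v_0^2/2+\kappa\|v\|^2/2.$$
On the event above, the objective is larger on $\|u\|=p$ than at $u=0$. By convexity, the minimizer has $\|u\|<p$. Comparing it with $(0,0)$ and with $(0,v)$ gives
$$\frac\kappa2\|v\|^2+\frac{v_0^2}{2a}\le\|g\|\|v\|+(|g_0|+\kappa)|v_0|+1,\qquad\frac{v_0^2}{2a}\le(|g_0|+\kappa)|v_0|+a\|v\|^2+2.$$
The first inequality bounds $\|v\|$, and the second then bounds $v_0$. We obtain $\|u\|^2\le C(\|g\|^2/\kappa^2+g_0^2+\kappa^2)$, whose expectation is at most $C\sqrt p$. Off the event, $|\tilde f_\lambda|\le2/\lambda\le2\sqrt n$. Hence $R(\tilde f_\lambda)\le C\sqrt p/n$.

*The data sparsity method.* The vectors $\pm(1,x_i)$ are the vertices of $[-1,1]^{p+1}$. Thus the constraint in (2) is equivalent to $|1+v_0/\sqrt n|\le s$ and $\|v\|_\infty\le s$.

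Since $Eg_j^2=\tau(1-\tau)$ and $Eg_j^4\le3$, we have $E\|g\|_1\ge cp$ and $E\|g\|_1^2\le p^2$. By the Paley–Zygmund and Markov inequalities, with probability at least $c$ we have (10), $\|g\|_1\ge c_1p$ and $\|g\|\le C\sqrt p$.

On this event, suppose that a solution for some $s$ has $\|u\|^2\le\theta^2p$, with $\theta\le1$. Then $s\ge1/2$. Hence $(v_0,t\operatorname{sign}g)$ is feasible for $t=\min\{1/2,c_1/(2a)\}$. Optimality and (10) give
$$tc_1p\le C\theta p+a(\theta^2+t^2)p+2.$$
This is false for a small constant $\theta$ and large $p$. Therefore every solution, for every $s$, has $\|u\|^2>\theta^2p$. Shrinking $u$ to norm $\theta\sqrt p$ can only decrease $\sum_ie_i(u_i)$. By (6), $e(f)\ge\theta^2p/(2an)$. ■

## Appendix E. Proof of Theorem 6

We begin with notation and three lemmas. Let $\mathcal D_r$ be the set of half-open dyadic cubes of side $r$ in $D$. A cube $Q$ has side $r_Q$ and center $c_Q$, and $tQ$ is its closed concentric dilate. Fix an integer $k>\beta$, and put
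$$\operatorname{osc}_Q(h)=\inf_{\deg P<k}\ \sup_Q|h-P|,$$
where $P$ ranges over polynomials. A *bump at $(x,r)$* is a smooth function $\phi$, supported within distance $Cr$ of $x$, with $|\nabla^i\phi|\le C_ir^{-i}$ for all $i\ge0$. We only use scales $r\le C$.

Let $D_j$ be the set of points of $D$ at distance at least $jd_0/5$ from $\partial D$. If $m=0$, take $d_0=1/4$. Fix a smooth $\chi$ with $1_{D_4}\le\chi\le1_{D_3}$. For a signed measure $\nu$ on $D$ with total variation $\|\nu\|$, write $h=G*\nu$ and
$$A(x,r)=\int_{\mathbb R^p}\frac{r^p|h(y)|}{(r+|y-x|)^{p+\beta}}\,dy,\qquad A_Q=A(c_Q,r_Q).$$
The norm $\|h\|_{L_1}$ is taken over $\mathbb R^p$.

We use the standard kernel estimates for symbols of order $-\beta$ and $\beta$ (Stein, 1993, Chapter VI, Section 4). A dyadic decomposition in frequency gives $G=\sum_{j\ge0}G_j$, with
$$|\nabla^iG_j(x)|\le C_{i,M}\,2^{j(p-\beta+i)}(1+2^j|x|)^{-M}\quad\text{for all }i,M\ge0.\tag{11}$$
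Hence $|\nabla^iG(x)|\le C_i|x|^{\beta-p-i}$ for $i\ge k$, and all derivatives of $G$ decay rapidly at infinity. Let $\mathcal L$ be the inverse of convolution with $G$. Away from the origin, its kernel is smooth, with $i$th derivatives bounded by $C_i|x|^{-p-\beta-i}$.

**Lemma 12** *For dyadic cubes $Q\subset D$ and dyadic $r\le1$,*
$$\operatorname{osc}_Q\{G(\cdot-z)\}\le Cr_Q^{\beta-p}(1+|z-c_Q|/r_Q)^{\beta-p-k},\tag{12}$$
$$\sum_{Q'\in\mathcal D_r}\operatorname{osc}_{Q'}(h)\le Cr^{\beta-p}\|\nu\|,\tag{13}$$
$$\Big|\int\phi\,d\nu\Big|\le CA(x,t)\quad\text{for every bump }\phi\text{ at }(x,t),\tag{14}$$
$$\sum_{Q'\in\mathcal D_r,\ Q'\subset Q}\operatorname{osc}_{Q'}(h)\le Cr^{\beta-p}\{|\nu|(3Q)+A_Q\},\tag{15}$$
$$\sum_{Q'\in\mathcal D_r,\ Q'\cap D_2=\emptyset}\operatorname{osc}_{Q'}(h)\le Cr^{\beta-p}\{|\nu|(D\setminus D_4)+\|h\|_{L_1}\}.\tag{16}$$

The point of (15) is that the mass of $\nu$ outside $3Q$ enters only through $h$.

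**Proof of Lemma 12:** If $|z-c_Q|>\sqrt p\,r_Q$, then (12) follows from Taylor's theorem. Otherwise, approximate $G_j$ by its Taylor polynomial when $2^jr_Q\le1$, and by zero when $2^jr_Q>1$. By (11), the errors sum to at most $Cr_Q^{\beta-p}$. Since $k>\beta$, summing (12) over cubes and integrating against $|\nu|$ gives (13).

For (14), note that $\int\phi\,d\nu=\int(\mathcal L\phi)h$. Fourier inversion gives $|\mathcal L\phi|\le Ct^{-\beta}$. At distance more than $Ct$ from $x$, the kernel bound gives $|\mathcal L\phi(y)|\le Ct^p|y-x|^{-p-\beta}$.

For (15), take a partition of unity $1=\sum_{j\ge0}\varphi_j$ with $\varphi_0$ supported in $3Q$. For $j\ge1$, we take $\varphi_j$ to be a bump at $(c_Q,t_j)$, $t_j=2^jr_Q$, that vanishes within distance $t_j/4$ of $Q$. Only scales $t_j\le C$ meet $D$. The part $\varphi_0\nu$ is handled by (13).

For $x\in Q$ and $j\ge1$, each component of $z\mapsto t_j^{k+p-\beta}\varphi_j(z)\nabla^kG(x-z)$ is a bump at $(c_Q,t_j)$. Also $A(c_Q,t_j)\le2^{jp}A_Q$. By (14),
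$$|\nabla^kG*\{(1-\varphi_0)\nu\}(x)|\le C\sum_{j\ge1}t_j^{\beta-p-k}2^{jp}A_Q\le Cr_Q^{\beta-p-k}A_Q.$$
By Taylor's theorem, the $(r_Q/r)^p$ subcubes contribute at most $Cr^{k-p}r_Q^{\beta-k}A_Q\le Cr^{\beta-p}A_Q$ in total.

For (16), apply (13) to $(1-\chi)\nu$. For $x\notin D_2$, (14) at scale one gives $|\nabla^kG*(\chi\nu)(x)|\le C\|h\|_{L_1}$. Taylor's theorem completes the proof. □

The integrals $A_Q$ extend outside $D$, where there are no data. The next lemma controls that part.

**Lemma 13** *For every $\theta>0$ there is $C_\theta$ such that, for all $\nu$,*
$$\|h\|_{L_1}\le C_\theta\int_D|h|+\theta|\nu|(D\setminus D_4).$$

**Proof of Lemma 13:** Otherwise there are $\nu_j$ with $\|h_j\|_{L_1}=1$, $\int_D|h_j|\to0$ and $|\nu_j|(D\setminus D_4)\le1/\theta$.

The functions $G*\{(1-\chi)\nu_j\}$ are precompact in $L_1$, because they lie in a multiple of the closed convex hull of the compact set $\{\pm G(\cdot-z):z\in D\}$. By (14), $G*(\chi\nu_j)$ and its gradient are bounded by $C(1+|x|)^{-p-1}$ outside $D_2$. These functions are therefore precompact in $L_1(D^c)$. Hence a subsequence of $h_j$ converges in $L_1$ to some $h$ with $\|h\|_{L_1}=1$ and $h=0$ on $D$.

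The distribution $\nu=\mathcal Lh$ is the limit of the corresponding $\nu_j$. It is supported in $D$, and $(1-\chi)\nu$ is a finite measure. It is also smooth in the interior of $D$, since $h$ vanishes there and the kernel of $\mathcal L$ is smooth away from the origin. Thus $\nu$ is a finite measure on $D$, and $h=G*\nu$ is continuous. It follows that $\int G*\nu\,d\nu=0$. As $G$ has a positive Fourier transform, $\nu=0$. This contradicts $\|h\|_{L_1}=1$. □

**Lemma 14** *For every dyadic $Q\subset D$ with $r_Q\ge r_0$ and every bounded function $f$,*
$$\sup_Q|f|\le\frac C{n|Q|}\sum_{x_i\in Q}|f(x_i)|+C\operatorname{osc}_Q(f).\tag{17}$$
*If $\Phi>0$ varies by at most a constant factor on each cube of $\mathcal D_{r_0}$, then*
$$\int_D\Phi|h|\le\frac Cn\sum_i\Phi(x_i)|h(x_i)|+C\|\Phi\|_\infty r_0^\beta\|\nu\|,\qquad\frac1n\sum_i\Phi(x_i)\le C\int_D\Phi.\tag{18}$$

**Proof of Lemma 14:** A polynomial $P$ of degree less than $k$ has $\sup_Q|\nabla P|\le Cr_Q^{-1}\sup_Q|P|$. Hence $|P|\ge\sup_Q|P|/2$ on a dyadic subcube of volume at least $c|Q|$. By Assumption B, this subcube contains at least $cn|Q|$ design points. This proves (17) for polynomials, and the triangle inequality gives the general case. Summing over $\mathcal D_{r_0}$ and using (13) gives the first part of (18). The second part follows from Assumption B. □

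**Proof of Theorem 6:** The outline is as follows. We build a partition that is refined near the centers, and bound the noise by the oscillation of $h$ inside its cells. We then use the constraint to bound this oscillation by a weighted integral of $|h|$. That step uses a function interpolating the signs, as in Candès and Fernandez-Granda (2014) and Ortelli and van de Geer (2021a).

After decreasing $\ell$ by at most a constant factor, we may assume that it is dyadic and that $r_0\le\ell\le d_0/(50\sqrt p)$. Put
$$\mathcal Z=\{x_i:i\in\mathcal I\},\qquad\mu=\ell^{\beta-p/2},\qquad M=\ell^{-p}+m\log(en/m).$$
Start from $\mathcal D_\ell$, and repeatedly split any cube $Q$ with $r_Q>r_0$ and $5Q\cap\mathcal Z\ne\emptyset$ into its $2^p$ children. Call the final partition $\mathcal W$. At most $\min(Cm,r^{-p})$ cubes of side $r$ are split, so $|\mathcal W|\le CM$.

For $\|\alpha\|_1\le s$, put $\nu_i=\alpha_i-\alpha_i^0$, $\nu=\sum_i\nu_i\delta_{x_i}$ and $h=G*\nu$. Then $\|\nu\|\le2s$. In inner products, $h$ stands for the vector $(h(x_i))_i$.

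*Step 1: the noise.* Let $\Pi_Q$ be the orthogonal projection of $\mathbb R^n$ onto the vectors $(P(x_i)1_Q(x_i))_i$ with $\deg P<k$. Let $\Delta_Q=\sum_{Q'}\Pi_{Q'}-\Pi_Q$, where the sum is over the children of $Q$. Both are projections of bounded rank. Let $\mathcal T$ consist of the dyadic cubes of side greater than $r_0$ that are contained in a member of $\mathcal W$. With $\Pi_0=\sum_{Q\in\mathcal D_{r_0}}\Pi_Q$, we have the orthogonal decomposition
$$I=\sum_{Q\in\mathcal W}\Pi_Q+\sum_{Q\in\mathcal T}\Delta_Q+(I-\Pi_0).$$

If $Q\in\mathcal T$ lies $j\ge0$ levels below its ancestor in $\mathcal W$, set $t_Q=1+j$. Define
$$q=\sum_{Q\in\mathcal W}\Pi_Q\xi+\sum_{Q\in\mathcal T}1\{\|\Delta_Q\xi\|>t_Q\}\Delta_Q\xi.$$
By (8), $E\|q\|^2\le C|\mathcal W|\sum_{j\ge0}2^{jp}e^{-j^2/8}\le CM$.

Let $\mathcal G$ be the event that all the norms $\|\Pi_Q\xi\|$, $Q\in\mathcal W$, and $\|\Delta_Q\xi\|$, $Q\in\mathcal T$, are at most $C\sqrt{\log n}$. By (8), $P(\mathcal G^c)\le1/n$ for a suitable $C$. By (17), a unit vector in the range of $\Pi_Q$ or $\Delta_Q$ has entries at most $C(n|Q|)^{-1/2}$. Summing over levels gives $\|q\|_\infty\le C/\sqrt{\log n}$ on $\mathcal G$.

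Since $\Delta_Q$ annihilates polynomials, $\|\Delta_Qh\|\le C(n|Q|)^{1/2}\operatorname{osc}_Q(h)$. Similarly, by (13),
$$\|(I-\Pi_0)h\|_1\le Cnr_0^p\sum_{Q\in\mathcal D_{r_0}}\operatorname{osc}_Q(h)\le Cnsr_0^\beta.$$
Therefore
$$\langle\xi,h\rangle\le\langle q,h\rangle+C\sqrt n\,T+Cnsr_0^\beta,\qquad T:=\sum_{Q\in\mathcal T}t_Qr_Q^{p/2}\operatorname{osc}_Q(h).\tag{19}$$

*Step 2: the constraint.* Consider the function that equals $\operatorname{sign}\alpha_i^0$ within distance $\ell/3$ of $x_i$, for $i\in\mathcal I$, and zero elsewhere. It is well defined by the separation condition. Mollifying it at radius $\ell/4$ gives a function $\eta$, supported in $D_4$, with
$$|\eta|\le1,\qquad|\nabla^j\eta|\le C_j\ell^{-j},\qquad\eta(x_i)=\operatorname{sign}\alpha_i^0\quad(i\in\mathcal I).$$
Define the nonnegative measure $\mathcal B=\sum_{i\notin\mathcal I}\{|\nu_i|-\eta(x_i)\nu_i\}\delta_{x_i}$. Then
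$$s\ge\sum_{i\in\mathcal I}\eta(x_i)\alpha_i+\sum_{i\notin\mathcal I}(|\nu_i|-|\alpha_i^0|)\ge s-2v+\int\eta\,d\nu+\|\mathcal B\|.$$
Call a cube *interior* if it meets $D_2$. A partition of unity splits $\eta$ into bumps attached to the interior cubes of $\mathcal D_\ell$. By (14),
$$\|\mathcal B\|\le2v+C\sum_{Q\in\mathcal D_\ell\text{ interior}}A_Q.\tag{20}$$

Let $Q\in\mathcal W$ have $r_Q>r_0$. Then $5Q$ misses $\mathcal Z$, so $|\nu|=\eta\nu+\mathcal B$ on $5Q$. Choose a bump $\phi$ with $1_{3Q}\le\phi\le1_{5Q}$. Since $r_Q\le\ell$, the product $\phi\eta$ is also a bump at $(c_Q,r_Q)$. Hence $|\nu|(3Q)\le CA_Q+\mathcal B(5Q)$. We also have $|\nu|(D\setminus D_4)\le\|\mathcal B\|$.

Now apply (15) inside the interior cubes of $\mathcal W$, and (16) inside the others. The sums over levels converge, because $\sum_j(1+j)2^{-j(\beta-p/2)}<\infty$. Summing level by level also gives $\sum_{Q\in\mathcal W}r_Q^{\beta-p/2}1_{5Q}\le C\mu$. We obtain
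$$T\le C\sum_{Q\in\mathcal W\text{ interior}}r_Q^{\beta-p/2}A_Q+C\mu(\|\mathcal B\|+\|h\|_{L_1}).\tag{21}$$

*Step 3: a weighted integral.* Let $\mathcal V$ consist of the interior cubes of $\mathcal W$ and of $\mathcal D_\ell$. Put
$$\Gamma(y)=\sum_{Q\in\mathcal V}r_Q^{-p/2}(1+|y-c_Q|/r_Q)^{-p-\beta},\qquad Y=\int_D(1+\Gamma)|h|.$$
Outside $D$, we have $\Gamma\le C\sum_{Q\in\mathcal V}r_Q^{\beta+p/2}\le C\mu$. Thus
$$\sum_{Q\in\mathcal V}r_Q^{\beta-p/2}A_Q=\int\Gamma|h|\le Y+C\mu\|h\|_{L_1}.$$
By (20) and Lemma 13,
$$\mu\|\mathcal B\|\le2\mu v+CY+C\mu\|h\|_{L_1},\qquad\mu\|h\|_{L_1}\le C_\theta Y+\theta\mu\|\mathcal B\|.$$
Choose $\theta$ with $C\theta\le1/2$. Then both left sides are at most $C(\mu v+Y)$, and (21) gives $T\le C(\mu v+Y)$.

*Step 4: the size of the weight.* Summing level by level gives $\Gamma\le Cr_0^{-p/2}$. Let $\mathcal M$ be the Hardy–Littlewood maximal operator, which is bounded on $L_2$. Since $\mathcal V$ is a union of two disjoint families, every $\varphi\in L_2$ satisfies
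$$\int\Gamma|\varphi|\le C\sum_{Q\in\mathcal V}|Q|^{1/2}\inf_Q\mathcal M\varphi\le C|\mathcal V|^{1/2}\|\mathcal M\varphi\|_{L_2}.$$
By duality, $\int\Gamma^2\le CM$.

All cubes of $\mathcal V$ have side at least $r_0$, so (18) applies to $1+\Gamma$ and to its square. Put $g_i=|q_i|+C\{1+\Gamma(x_i)\}/\sqrt n$. Since $\sqrt n\,r_0^{-p/2}\le n$, (18), (19) and Step 3 give
$$\langle\xi,h\rangle\le\sum_ig_i|h(x_i)|+C\sqrt n\,\mu v+Cnsr_0^\beta,\qquad E\|g\|^2\le CM.$$
On $\mathcal G$, we have $\|g\|_\infty\le C/\sqrt{\log n}\le1/(16a)$. The result follows from (7) and Lemma 11, with $\Omega=0$ and $\mathcal A=\{\|\alpha\|_1\le s\}$. ■

## Appendix F. Proof of Corollary 7

Put $\lambda_*=(\log^4n/n)^{\beta/p}$.

**Lemma 15** *For $\lambda\in[\lambda_*,1]$, one has $n\bar w(\lambda)^2\le C\lambda^{-p/\beta}$ and $N(\lambda)\ge c\lambda^{-p/\beta}$. Consequently $\lambda_*\ge\lambda_0$, and for all $\lambda>0$,*
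$$nR(\tilde f_\lambda)+1\ge c\max(\lambda,\lambda_*)^{-p/\beta}.\tag{22}$$

**Proof of Lemma 15:** By monotonicity, it suffices to prove the first two bounds for $\lambda=\ell^\beta$ with dyadic $\ell\in[r_0,1]$. The space $\mathcal H$ is the Sobolev space of order $\beta/2$ on $\mathbb R^p$. Split the Fourier integral of $f\in\mathcal H$ at $|\omega|=1/\ell$, and approximate the low frequency part by its Taylor polynomial. The Cauchy–Schwarz inequality gives $\operatorname{osc}_Q(f)\le C\ell^{(\beta-p)/2}\|f\|_{\mathcal H}$ for $Q\in\mathcal D_\ell$. By (17),
$$f(x_i)^2\le\frac C{n\ell^p}\Big\{\sum_jf(x_j)^2+n\lambda\|f\|_{\mathcal H}^2\Big\}.$$
Take $f=f_\alpha$, where $\alpha$ is the $i$th column of $(K+n\lambda I)^{-1}$. Both $f(x_i)$ and the expression in braces equal $(S_\lambda)_{ii}$. Thus $w_i(\lambda)^2\le(S_\lambda)_{ii}\le C/(n\ell^p)$.

Next, for each $Q\in\mathcal D_\ell$ take a bump $\phi_Q$ supported in $Q$ and equal to one on a dyadic subcube of side $\ell/4$. Let $f=\sum_Qt_Q\phi_Q$ for real coefficients $t_Q$. Interpolation between the Sobolev norms of orders $0$ and $k$ gives $\|f\|_{\mathcal H}^2\le C\ell^{p-\beta}\sum t_Q^2$. Assumption B gives $\sum_if(x_i)^2\ge cn\ell^p\sum t_Q^2$. By the min–max principle, $K$ has at least $\ell^{-p}$ eigenvalues of size at least $cn\lambda$. Hence $N(\lambda)\ge c\ell^{-p}$.

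Finally, (22) follows from Theorem 3(ii) when $\lambda\le1$, and is trivial when $\lambda>1$. □

**Proof of Corollary 7:** By (22), every $\lambda\le\lambda_*$ has risk at least $c/\log^4n$. Hence $R^*$ is the infimum over $\lambda>\lambda_*$. Fix such a $\lambda$, and put $\tilde R=R(\tilde f_\lambda)$ and $\ell=\min(1,\lambda^{1/\beta})$. By (22), $\ell^{-p}/n\le C(\tilde R+1/n)$.

Apply Theorem 6 with $m=0$, $\alpha^0=\bar\alpha$ and $s=v=\|\bar\alpha\|_1$. Theorem 3(i) gives $e(f_{\bar\alpha})\le\tilde R$ and $s\le C\tilde R^{1/2}\ell^{-\beta}$. Since $(\ell/r_0)^{\beta-p/2}\ge(\ell/r_0)^{p/2}\ge c\log n$, we also have $r_0^\beta\le C\ell^{\beta-p/2}/\sqrt n$. Thus the last two terms of (5) are at most $C(\tilde R\,\ell^{-p}/n)^{1/2}\le C(\tilde R+1/n)$. ■

## Appendix G. Proofs of Corollary 8 and Remark 9

*Part (a).* Put $\ell=n^{-1/(2\beta)}$, so that the claimed rate is $\ell^{2\beta-p}=\ell^{-p}/n$. For $\lambda\le\ell^\beta$, use (22). Let $\lambda>\ell^\beta$, and suppose that $\tilde R=R(\tilde f_\lambda)\le\theta^2\ell^{2\beta-p}$ with $\theta\le1$.

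Theorem 3(i) gives $\|\bar\alpha\|\le C\theta(n\ell^p)^{-1/2}$. Put $\nu=\sum_j\gamma_j\delta_{z_j}-\sum_i\bar\alpha_i\delta_{x_i}$. Then $h=f_{\rm true}-f_{\bar\alpha}$ and $\|\nu\|\le C\ell^{-p/2}$. Take a bump at $(z_1,\ell)$ that equals one at $z_1$. Its support contains at most $Cn\ell^p$ design points and no other $z_j$. By (14),
$$|\gamma_1|\le C\theta+CA(z_1,\ell).$$

The part of $A(z_1,\ell)$ outside $D$ is at most $C\ell^p\|\nu\|=o(1)$. For the part inside $D$, use (18) with $\Phi(y)=(1+|y-z_1|/\ell)^{-p-\beta}$. We have $\sum_i\Phi(x_i)^2\le Cn\ell^p$ and $\sum_iH\{h(x_i)\}\le2an\tilde R$. Treating $|h(x_i)|\le1$ and $|h(x_i)|>1$ separately, we bound this part by
$$C\ell^{-\beta}\big(\ell^{p/2}\tilde R^{1/2}+\tilde R+r_0^\beta\ell^{-p/2}\big)\le C\theta+o(1).$$
Here we used $\beta>p$, $r_0^\beta\le1/n$ and $\ell^{-\beta-p/2}\le n^{3/4}$. For a small constant $\theta$, this contradicts $\gamma_1\ne0$.

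*Part (b).* If the $z_j$ are design points, apply Theorem 6 with $v=0$ and constant $\ell$.

Otherwise, for each center $z$, choose a design point within distance $Cr_0$ in each of the $2^p$ open orthants at $z$. No hyperplane separates $z$ from these points, so $z=\sum_it_ix_i$ for convex weights $t_i$. Consider the error $G_j(\cdot-z)-\sum_it_iG_j(\cdot-x_i)$ in the root mean square norm over the design.

If $2^jr_0\le1$, a second order Taylor expansion with (11) and (18) bounds this norm by $Cr_0^22^{j(2-\beta+p/2)}$. If $2^jr_0>1$, (11) and (18) bound it by $C2^{j(p-\beta)}r_0^{p/2}$. The sum over $j$ is at most $Cr_0^{\min(2,\beta-p/2)}\log n$, whose square is $o(1/n)$ when $p\le3$.

We thus obtain $\alpha^0$ with at most $2^pm$ nonzero entries, $\|\alpha^0\|_1=s$ and $e(f_{\alpha^0})=o(1/n)$. Its entries of opposite sign are a constant distance apart. Theorem 6 applies again.

*Part (c).* Let $Q\in\mathcal D_{r_0}$ contain a center $z$. By (17) and the Hahn–Banach theorem, there are weights $t_i$ on the design points of $Q$ with $\sum|t_i|\le C$ and $P(z)=\sum t_iP(x_i)$ whenever $\deg P<k$. Hence
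$$\Big|G(x-z)-\sum_it_iG(x-x_i)\Big|\le C\operatorname{osc}_Q\{G(\cdot-x)\}.$$
By (12) and (18), the right side has average at most $Cr_0^\beta$ over the design. This gives $\alpha$ with $\|\alpha\|_1\le C$ and $e(f_\alpha)\le Cr_0^\beta$. Apply Theorem 2 and Lemma 15 with $\lambda=n^{-\beta/(2\beta+p)}$.

*Remark 9.* Inequality (17) also holds with the Lebesgue average over $Q$ in place of the sum. The function $H$ is within constant factors of a convex function, and $H(t+t')\le4H(t)+4|t'|$. By Jensen's inequality on each cube of $\mathcal D_{r_0}$ and (13), each of $\int_DH(h)$ and $n^{-1}\sum_iH\{h(x_i)\}$ is at most $C$ times the other plus $Cr_0^\beta\|\nu\|$.

For $\hat f_s-f_{\rm true}$ in (b), we have $\|\nu\|\le2s$, so this remainder is $o(1/n)$. For $\tilde f_\lambda-f_{\rm true}$, we have $\|\nu\|\le C+1/\lambda$. Put $l=\min(\lambda,n^{-1/2})^{1/\beta}$, so that $l\ge n^{-1/\beta}$. Part (a) and (22) give $R(\tilde f_\lambda)\ge c/(nl^p)$. The remainder is at most $C(r_0/l)^\beta=o\{1/(nl^p)\}$. ■

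## Appendix H. Proof of Proposition 10

The estimator $\hat f_{\hat s}$ solves (3) with each $w_i$ replaced by $\bar w$. The proof of Theorem 2 remains valid, because $w_i\le\bar w\le1/\log n$ on the grid and $\lambda\bar w(\lambda)$ is nondecreasing. Now argue as in Appendix A, using $\|\bar\alpha\|_1\le\sqrt n\,\|\bar\alpha\|_2$. ■
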